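# ON THE SOLUTION SETS OF MONOTONE VECTOR VARIATIONAL INEQUALITIES. A SARD-TYPE THEOREM AND GENERIC SCALARIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider Vector Variational Inequalities with the Pareto order, $\ell$ continuous monotone criteria and a compact convex domain in $\mathbb R^n$. The following is proved for every constant perturbation of the operator outside a set of Hausdorff dimension at most $\ell n-1$. The solutions detected by positive weights are dense among the weak solutions. The Stampacchia and Minty solution sets are path connected. The solution sets of perturbed and of penalized problems converge in the Hausdorff metric. Neither strict monotonicity nor smoothness is assumed. The bound $\ell n-1$ is sharp for $\ell\ge2$, and all three conclusions may fail for an unperturbed affine operator. The proof rests on a Sard-type theorem for arbitrary monotone operators in $\mathbb R^n$, which extends to them the dimension estimate of Ewald, Larman and Rogers for segments on convex surfaces.

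KEY WORDS. Vector variational inequality, Minty inequality, monotone operator, image space, scalarization, density, connectedness, stability, penalization, Sard theorem.

AMS Classification: 90C, 49J, 47H

## 1. INTRODUCTION

Giannessi, Mastroeni and Pellegrini [8] place Vector Optimization Problems (for short, VOP) and Vector Variational Inequalities (for short, VVI) within one separation scheme in the Image Space. They also point out where the two differ. The image of a VOP is, up to translations, a single set, while the image of a VVI changes its shape with the unknown. Results which for convex VOP come from the geometry of that single set, like the density theorem of Arrow, Barankin and Blackwell [2], thus have no evident counterpart for VVI. The following questions arise from Sects. 2 and 9–11 of [8]. How far apart are the Stampacchia, Minty and weak solutions? How many of them does a scalarization with positive weights detect? Do they survive small changes of the data, and are they the limits of a penalization method?

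To our knowledge, the available answers require additional structure. Density, connectedness and lower semicontinuity of the set of (non-weak) solutions have been obtained under strong or strict monotonicity, which makes the solution of each scalarized problem unique [9,10,13]. On a polyhedron every Stampacchia solution comes from positive weights [14]. Under mere monotonicity and a boundedness assumption, the weak solutions and those given by positive weights are known to form connected sets [12]. Generic linear perturbations of smooth, strongly convex VOP are studied in [11].

The present paper deals with merely monotone continuous operators on an arbitrary compact convex subset of $\mathbb R^n$, in the Pareto case. In this class density, connectedness and stability may all fail. We show that they all hold once a constant matrix is added to the operator, provided that the matrix avoids a set of codimension at least one.

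The difficulty is that one matrix must serve all weights at once. For a fixed weight, almost every perturbation gives a unique solution (see [1]), but weights with many solutions cannot in general be removed. What can be removed is a degenerate kind of multiplicity. The classic Sard Theorem would do this only for sufficiently smooth data. For the Jacobian of a convex function, one can instead apply to the epigraph the results of Ewald, Larman and Rogers [5] and of Zalgaller [18] on segments in convex surfaces; see also [7,16]. A monotone operator has no epigraph, and most of our work goes into replacing those results.

Sect. 2 contains the setting, a counterexample, a regularity condition and the main statement. From regularity we derive density and connectedness (Sect. 3), and then stability and convergence of penalization (Sect. 4). Sects. 5 and 6 prove the Sard-type theorem, which shows that regularity is generic.

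## 2. IMAGE SPACE AND SOLUTION SETS OF A MONOTONE VVI

Let $C:=\mathbb R^\ell_+$ and let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $F:K\to\mathbb R^{\ell\times n}$, with rows $F_i$, be continuous and *monotone*, namely
$$[F(x)-F(y)](x-y)\in C,\qquad\forall x,y\in K .$$
These assumptions are kept in Sects. 2–4. Weights $p$ are row vectors, and elements of $\mathbb R^n$ are written as rows or columns as needed.

The *Stampacchia VVI* and the *Minty VVI* ask for $y\in K$ such that, respectively,
$$F(y)(y-x)\notin C\setminus\{0\},\qquad\forall x\in K,\tag{2.1}$$
$$F(x)(y-x)\notin C\setminus\{0\},\qquad\forall x\in K.\tag{2.2}$$
Their solution sets are denoted by $\mathcal S$ and $\mathcal M$. The *weak* problems have $\operatorname{int}C$ in place of $C\setminus\{0\}$. Let $\mathcal W$ be the solution set of the weak form of (2.1). For $p\in\Delta:=\{p\in C:\sum_ip_i=1\}$ set
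$$\operatorname{Sol}(p):=\{y\in K: pF(y)(x-y)\ge0,\ \forall x\in K\}.$$
This set is nonempty, compact and convex. Let $\mathcal P$ be the union of the sets $\operatorname{Sol}(p)$ with $p\in\Delta\cap\operatorname{int}C$. The next facts are well known [8,13].

**Proposition 1.** We have $\mathcal P\subseteq\mathcal S\subseteq\mathcal M\subseteq\mathcal W=\bigcup_{p\in\Delta}\operatorname{Sol}(p)$. The set $\mathcal W$ is compact, and it is also the solution set of the weak form of (2.2).

**Proof.** A point $y\in K$ belongs to $\mathcal W$ iff the convex image $F(y)(y-K)$ does not meet $\operatorname{int}C$. This holds iff the two sets are separated by some $p\in\Delta$. The formula for $\mathcal W$ and its compactness follow. The first inclusion is obvious. Since $F(y)(y-x)\in F(x)(y-x)+C$, (2.1) implies (2.2), and likewise for the weak forms. Finally, if $F(y)(y-x)\in\operatorname{int}C$, then $F(z)(y-z)\in\operatorname{int}C$ for $z\in\,]y,x]$ close to $y$. Hence every weak Minty solution is in $\mathcal W$. □

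**Example 1.** Let $\ell=2$, $n=5$, $x=(t,u_1,v_1,u_2,v_2)$, and
$$K=[0,1]\times K_2\times K_3,\qquad K_r:=\{(u,v):u\ge0,\ u^r\le v\le1\},$$
$$F_1(x)=(v_2-v_1,\,0,\,t,\,0,\,2-t),\qquad F_2(x)=(0,-1,0,-1,0).$$
Here $[F(x)-F(y)](x-y)=0$, so that $F$ is monotone and $\mathcal S=\mathcal M$. Set $Y:=\{(t,0,0,0,0):0<t\le1\}$. For $y\in Y$, the inequality $F_1(y)(y-x)\ge0$ forces the last four coordinates of $x$ to vanish, and then $F(y)(y-x)=0$. Hence $Y\subseteq\mathcal S$. The origin is not in $\mathcal S$, as $x=(0,1,1,0,0)$ shows.

We claim that no point of $Y$ is a limit of elements of sets $\operatorname{Sol}(p)$ with $p_2>0$. For such an element close to a given point of $Y$, the coordinate $t$ is bounded away from $0$ and $u_1,u_2$ are small, so that $p_1>0$. With $\lambda:=p_2/p_1$, the inequalities on $K_2$ and $K_3$ give
$$u_1=\frac{\lambda}{2t},\quad v_1=u_1^2,\qquad u_2=\Big(\frac{\lambda}{3(2-t)}\Big)^{1/2},\quad v_2=u_2^3 .$$
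Thus $\lambda$ is small and $v_2>v_1$. The inequality on $[0,1]$ then gives $t=0$, a contradiction.

The elements of $\operatorname{Sol}(1,0)$ with $t>0$ belong to $Y$. Therefore $Y$ is open and closed in $\mathcal S$ and does not meet $\operatorname{cl}\mathcal P$. So $\mathcal S=\mathcal M$ is disconnected, and $\mathcal P$ is not dense in it. Moreover, replace $F_1$ with $F_1+\eta F_2$, $\eta>0$. All weak solutions of the new problem lie in sets $\operatorname{Sol}(p)$ of the old one with $p_2>0$. Hence they approach no point of $Y$ as $\eta\to0$.

**Definition 1.** $F$ is called *regular* on $K$ iff, for every $p\in\Delta$ and all distinct $x,y\in\operatorname{Sol}(p)$, there is an index $i$ such that
$$p_i>0\quad\text{and}\quad F_i(x)(x-y)\ne0.$$

Regularity allows a scalarized problem to have many solutions. It only requires that any two of them be told apart by a criterion with positive weight.

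**Theorem 1.** Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $F:K\to\mathbb R^{\ell\times n}$ be continuous and monotone. There is a set $\mathcal A\subset\mathbb R^{\ell\times n}$ of Hausdorff dimension at most $\ell n-1$ such that, for every $A\notin\mathcal A$, the operator $F+A$ is regular and its solution sets have the following properties:

(i) $\operatorname{cl}\mathcal P=\operatorname{cl}\mathcal S=\operatorname{cl}\mathcal M=\mathcal W$;

(ii) $\mathcal P,\mathcal S,\mathcal M$ and $\mathcal W$ are path connected;

(iii) if continuous operators $F^\nu$, monotone or not, converge to $F+A$ uniformly on $K$, then the solution sets of their Stampacchia VVI, and those of the weak form, converge to $\mathcal W$ in the Hausdorff metric.

The proof will be completed in Sect. 6.

**Example 2.** Let $\ell\ge2$, $K=[0,1]^n$ and $F=0$. If $A_{11}=0$ and all other entries of $A$ are positive, then $\mathcal P=\{0\}$, while $\mathcal W$ contains an edge of $K$. Hence (i) fails on an open piece of a hyperplane, and the bound $\ell n-1$ cannot be lowered.

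**Remark 1.** Statement (i) remains true if $K$ is closed, convex and unbounded. Apply Theorem 1 to the intersections of $K$ with the balls of large integer radius, and unite the exceptional sets. A solution of a truncated scalar inequality which is interior to the ball solves the inequality on $K$.

## 3. SCALARIZATION WITH VARIABLE WEIGHTS

We let the weights depend on the unknown through the image of the Minty VVI. For $\sigma=(p,y)\in\Delta\times K$ define $w(x;\sigma)\in\Delta$ by
$$w_i(x;\sigma):=\frac{p_i\exp[F_i(x)(x-y)]}{\sum_jp_j\exp[F_j(x)(x-y)]},\qquad i=1,\dots,\ell .\tag{3.1}$$
The function $w$ is continuous in $(x,\sigma)$ and has the same support as $p$. Consider the scalar Variational Inequality in the unknown $x\in K$:
$$w(x;\sigma)F(x)(z-x)\ge0,\qquad\forall z\in K.\tag{3.2}$$
Its solutions are the fixed points of $x\mapsto\operatorname{proj}_K[x-w(x;\sigma)F(x)]$, so that at least one exists.

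**Lemma 1.** If $F$ is regular and $y\in\operatorname{Sol}(p)$, then $y$ is the only solution of (3.2) at $\sigma=(p,y)$.

**Proof.** Since $w(y;\sigma)=p$, the point $y$ is a solution. Let $x$ be any solution and set $u:=F(x)(x-y)$. From (3.2) at $z=y$ we have $\sum_ip_ie^{u_i}u_i\le0$. Monotonicity gives $\sum_ip_iu_i\ge pF(y)(x-y)\ge0$. Hence
$$\sum_ip_i(e^{u_i}-1)u_i\le0 .$$
Every term is nonnegative, so that $u_i=0$ whenever $p_i>0$. Then $w(x;\sigma)=p$ and $x\in\operatorname{Sol}(p)$. Regularity gives $x=y$. □

We will use Browder's continuation theorem [4]: if $h:[0,1]\times K\to K$ is continuous, then $\{(t,x):h(t,x)=x\}$ has a connected subset which meets both $\{0\}\times K$ and $\{1\}\times K$.

**Theorem 2.** If $F$ is regular, then $\operatorname{cl}\mathcal P=\mathcal W$, and every set lying between $\mathcal P$ and $\mathcal W$ is path connected.

**Proof.** Consider the compact set $\Sigma:=\{(p,y):p\in\Delta,\ y\in\operatorname{Sol}(p)\}$ and its relatively open subset $\Sigma^\circ$, where $p\in\operatorname{int}C$. For $\sigma\in\Delta\times K$ set
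$$\mathcal R(\sigma):=\{(w(x;\sigma),x):x\text{ solves (3.2)}\}\subseteq\Sigma .$$
The map $\mathcal R$ has nonempty values and compact graph. By Lemma 1, $\mathcal R(\sigma)=\{\sigma\}$ for $\sigma\in\Sigma$. Moreover, $\mathcal R(p,y)\subseteq\Sigma^\circ$ if $p\in\operatorname{int}C$. Given $(p,y)\in\Sigma$, take positive weights $p^\nu\to p$. Then the sets $\mathcal R(p^\nu,y)$ shrink to $(p,y)$. Hence $\Sigma^\circ$ is dense in $\Sigma$, and $\operatorname{cl}\mathcal P=\mathcal W$.

Now let $U$ be an open neighbourhood of $\sigma\in\Sigma$ in $\Delta\times K$. Choose a convex neighbourhood $U'$ of $\sigma$ with $\mathcal R(U')\subseteq U$. Let $\sigma_0,\sigma_1\in\Sigma\cap U'$ and $\sigma_t:=(1-t)\sigma_0+t\sigma_1$. Apply Browder's theorem to the fixed point form of (3.2) at $\sigma_t$, and map the resulting connected set by $(t,x)\mapsto(w(x;\sigma_t),x)$. We obtain a connected subset of $\Sigma\cap U$ which, by Lemma 1, contains $\sigma_0$ and $\sigma_1$. It lies in $\Sigma^\circ$ if $\sigma_0$ and $\sigma_1$ do.

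It follows that $\Sigma$ is locally connected. In a locally connected compact metric space, the components of an open set are path connected. Therefore any two points of $\Sigma^\circ\cap U'$ are joined by a path in $\Sigma^\circ\cap U$. The choice $U=U'=\Delta\times K$ shows that $\Sigma^\circ$ is path connected.

Finally, take neighbourhoods $U_j$ shrinking to $\sigma$, corresponding decreasing neighbourhoods $U'_j$, and points $\sigma_j\in\Sigma^\circ\cap U'_j$. Join $\sigma_j$ to $\sigma_{j+1}$ in $\Sigma^\circ\cap U_j$. Together these paths form a path which ends at $\sigma$ and otherwise lies in $\Sigma^\circ$. Projection onto $K$ completes the proof. □

Recall that $F_i$ is *paramonotone* iff it is monotone and $[F_i(x)-F_i(y)](x-y)=0$ implies $F_i(x)=F_i(y)$. Gradients of convex functions have this property.

**Proposition 2.** If $F$ is regular and its rows are paramonotone, then $\mathcal M=\mathcal W$.

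**Proof.** Suppose that $y\in\operatorname{Sol}(p)$ and $F(x)(y-x)\in C\setminus\{0\}$ for some $x\in K$. Then $x\neq y$ and
$$0\le pF(y)(x-y)\le pF(x)(x-y)\le0 .$$
For $p_i>0$ this gives $F_i(x)(x-y)=0$ and, by paramonotonicity, $F_i(x)=F_i(y)$. Hence $pF(x)(z-x)=pF(y)(z-y)\ge0$ for all $z\in K$. So $x\in\operatorname{Sol}(p)$, against regularity. □

**Example 3.** In general the closures in Theorem 1(i) are needed. Let $K$ be the unit disc, let $J$ be the rotation by a right angle, and let $F_i(x)=J(x-c_i)$, $i=1,2$, with distinct $c_1,c_2\in\operatorname{int}K$. Then $c_1\in\mathcal W$. However, $c_1\notin\mathcal M$, since
$$F(x)(c_1-x)=\big(0,\langle J(c_1-c_2),c_1-x\rangle\big).$$
Small constant perturbations only move $c_1$ and $c_2$.

## 4. STABILITY AND PENALIZATION

Let $X\supseteq K$ be compact and convex, and suppose that $F$ is defined and continuous on $X$. Let $\varphi:X\to[0,+\infty[$ be continuous and convex, with zero set $K$. For instance, if $K=\{x\in X:g(x)\ge0\}$ with $g$ continuous and concave, one may take $\varphi=\sum_j(\min\{g_j,0\})^2$.

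Let $F^\nu:X\to\mathbb R^{\ell\times n}$ be continuous and converge uniformly to $F$. Let $0<\mu_\nu\to+\infty$ and $e:=(1,\dots,1)^T$. Consider the problem of finding $y\in X$ such that
$$F^\nu(y)(y-x)+\mu_\nu[\varphi(y)-\varphi(x)]e\notin C\setminus\{0\},\qquad\forall x\in X.\tag{4.1}$$
At $X=K$ and $\varphi=0$ this is a perturbation of (2.1). At $F^\nu=F$ it is a penalization of the kind proposed in [8, Sect. 11], to which we have added the penalty at $y$. Without that term, every solution of the VVI on $X$, feasible or not, would solve all the penalized problems.

**Theorem 3.** If $F$ is regular on $K$, then the solution sets of (4.1), and those of its weak form, are nonempty and converge to $\mathcal W$ in the Hausdorff metric.

**Proof.** Consider pairs $(p^\nu,y^\nu)\in\Delta\times X$ such that
$$p^\nu F^\nu(y^\nu)(x-y^\nu)+\mu_\nu[\varphi(x)-\varphi(y^\nu)]\ge0,\qquad\forall x\in X.\tag{4.2}$$
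For $x\in K$ we get $p^\nu F^\nu(y^\nu)(x-y^\nu)\ge\mu_\nu\varphi(y^\nu)\ge0$, where the left-hand side is bounded. Hence every cluster point $(\bar p,\bar y)$ of such pairs satisfies $\bar y\in K$ and $\bar y\in\operatorname{Sol}(\bar p)$.

The components in (4.1) are concave in $x$, so that the conic extension of the image is convex. By separation, every weak solution $y^\nu$ satisfies (4.2) for some $p^\nu$. Thus all cluster points of weak solutions belong to $\mathcal W$.

Conversely, let $y\in\operatorname{Sol}(p)$. Take positive weights $r^\nu\to p$ in $\Delta$ and set $w^\nu(z):=w(z;(r^\nu,y))$ for $z\in X$, as in (3.1). The function
$$\psi(z,x):=w^\nu(z)F^\nu(z)(x-z)+\mu_\nu[\varphi(x)-\varphi(z)]$$
is continuous on $X\times X$, convex in $x$ and zero on the diagonal. By Ky Fan's inequality [6], there is $y^\nu\in X$ with $\psi(y^\nu,\cdot)\ge0$. This is (4.2) with the positive weight $p^\nu=w^\nu(y^\nu)$, so that $y^\nu$ solves (4.1).

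Every cluster point $\bar y$ of $\{y^\nu\}$ belongs to $\operatorname{Sol}(w(\bar y;(p,y)))$, that is, it solves (3.2). By Lemma 1, $y^\nu\to y$. Since $X$ and $\mathcal W$ are compact, the two parts together give Hausdorff convergence. □

## 5. FLAT SUBSETS OF MONOTONE GRAPHS

In this section and the next, $T_1,\dots,T_k:\mathbb R^n\rightrightarrows\mathbb R^n$ are arbitrary monotone set-valued maps. Let $T(x)$ be the set of $k\times n$ matrices $G$ with rows $G_i\in T_i(x)$. Let $V:=\mathbb R^n\times\mathbb R^{k\times n}$ and $m:=\dim V$. For $\omega=(x,G)\in V$ and $p\in\mathbb R^k$ set
$$q_i(\omega):=\langle G_i,x\rangle,\qquad q_p:=\sum_ip_iq_i,\qquad\pi_p(\omega):=x+pG .$$
The $q_i$ are quadratic forms, $\pi_p$ is Minty's parametrization [15], and
$$q_p(\omega)\le\tfrac14|\pi_p(\omega)|^2.\tag{5.1}$$
Fix $R\ge1$ and let $\Gamma:=\{\omega=(x,G):G\in T(x),\ |\omega|\le R\}$. By monotonicity, every $q_i$ is nonnegative on $\Gamma-\Gamma$.

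For $Q\subseteq\Gamma$, let $\Lambda(Q)\subset\mathbb R^{2(k+n)}$ be the set of quadruples
$$\big(p,\ pG,\ x'-x,\ G(x'-x)\big)\tag{5.2}$$
such that
$$(x,G),(x',G')\in Q,\qquad p\in\operatorname{int}\mathbb R^k_+,\qquad|p|\le1,\qquad pG=pG'.$$
For the two points $\omega,\omega'$ which generate such a quadruple we have $q_p(\omega'-\omega)=0$, and hence
$$q_i(\omega'-\omega)=0,\qquad i=1,\dots,k.\tag{5.3}$$
Our aim is to show that $\Lambda(\Gamma)$ has at most half the dimension of the space containing it.

Let $0<\varepsilon\le1$. Denote by $B$ the closed unit ball of any Euclidean space, and by $N(D)$ the least number of balls of radius $\varepsilon$ which cover $D$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants which may depend on $k,n,R$ and on the constant $L$ of Definition 2, but not on $\varepsilon$ or on the sets involved.

For $D\subset\mathbb R^b$ we have $N(D)\asymp\varepsilon^{-b}\operatorname{vol}(D+\varepsilon B)$. If $D$ is bounded, convex and symmetric, and $f,g$ are linear, then
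$$N\big((f,g)(D)\big)\asymp N(f(D))\,N(g(D_f)),\qquad D_f:=\{z\in D:|f(z)|\le\varepsilon\}.\tag{5.4}$$
Indeed, two points of $D$ which $f$ sends into the same $\varepsilon$-ball differ by an element of $2D_f$, which gives $\lesssim$. For the converse, take points of $D$ with $3\varepsilon$-separated values of $f$, and points of $D_f$ with $\varepsilon$-separated values of $g$. The midpoints of all pairs formed by one point of each kind have $\varepsilon/2$-separated values of $(f,g)$.

The next lemma is a form of Yomdin's quantitative Sard estimate for polynomial maps [17].

**Lemma 2.** Let $\Phi:\mathbb R^a\to\mathbb R^b$ and $\Theta:\mathbb R^a\to\mathbb R^n$ be polynomial maps of degree at most 2, and let $Z:=\{z\in3B:\Theta(z)=0\}$ be nonempty. Then
$$N(\Phi(Z))\le c\,\sup_{z\in Z}N\big(\Phi'(z)[B\cap\ker\Theta'(z)]\big),$$
where $c$ depends only on $a,b,n$.

**Proof.** Set $\Psi(z,u):=\Phi(z)+\varepsilon u$ on $Z\times B$. Let $Z'$ consist of the lexicographically least point of each nonempty fibre of $\Psi$. By the Tarski–Seidenberg Theorem, $Z'$ is semialgebraic, and the number and degrees of the polynomials defining it are bounded in terms of $a,b,n$. Since $\Psi$ maps $Z'$ bijectively onto $\Phi(Z)+\varepsilon B$, we have $\dim Z'=b$.

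The $b$-dimensional measure of a $b$-dimensional semialgebraic subset of a fixed ball is bounded in terms of the ambient dimension and of the number and degrees of its defining polynomials [17, Ch. 5]. At almost every $(z,u)\in Z'$, the tangent space of $Z'$ lies in $\ker\Theta'(z)\times\mathbb R^b$. There the Jacobian of $\Psi|_{Z'}$ is at most a constant times
$$\operatorname{vol}\big(\Phi'(z)[B\cap\ker\Theta'(z)]+\varepsilon B\big).$$
The area formula now gives the required bound on $\operatorname{vol}(\Phi(Z)+\varepsilon B)$. □

**Definition 2.** Let $L\ge1$. A finite nonempty set $Q\subseteq\Gamma$ is called *$L$-flat* iff $q_i(\omega-\omega')\le L\varepsilon^2$ for all $\omega,\omega'\in Q$ and all $i$.

Flat sets take over the role played in [5] by the caps of a convex body. For every quadratic form $q$ and all convex combinations $\bar\omega=\sum\lambda_a\omega_a$ and $\bar\omega'=\sum\lambda'_a\omega'_a$, we have
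$$q(\bar\omega-\bar\omega')=\sum_{a,b}\lambda_a\lambda'_bq(\omega_a-\omega'_b)-\frac12\sum_{a,b}\lambda_a\lambda_bq(\omega_a-\omega_b)-\frac12\sum_{a,b}\lambda'_a\lambda'_bq(\omega'_a-\omega'_b).\tag{5.5}$$
By John's ellipsoid theorem, to each flat set $Q$ we can attach $\omega_0\in V$ and a linear, possibly singular, map $E:V\to V$ such that
$$\omega_0+\tfrac1mE(B)\subseteq\operatorname{conv}Q\subseteq\omega_0+E(B).\tag{5.6}$$
For $p$ in the finite grid $\Pi:=\{1,\dots,2n+1\}^k$, define the *shadow*
$$U_p(Q):=\pi_p\big(\omega_0+\tfrac1{2m}E(B)\big)+\varepsilon B\subset\mathbb R^n .$$
All shadows lie in a ball whose radius depends only on $k,n,R$.

**Lemma 3.** If $Q,Q'$ are $L$-flat and $U_p(Q)\cap U_p(Q')\ne\emptyset$ for some $p\in\Pi$, then $Q\cup Q'$ is $L'$-flat, where $L'$ depends only on $k,n,L$.

**Proof.** Let $\omega_0'$ be the centre attached to $Q'$. There are $\bar\omega\in\frac12(\omega_0+\operatorname{conv}Q)$ and $\bar\omega'\in\frac12(\omega'_0+\operatorname{conv}Q')$ with $|\pi_p(\bar\omega-\bar\omega')|\le2\varepsilon$. By (5.1), $q_p(\bar\omega-\bar\omega')\le\varepsilon^2$.

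Fix $\omega\in Q$ and $\omega'\in Q'$. By (5.6), $\omega_0-\frac1m(\omega-\omega_0)\in\operatorname{conv}Q$. Hence $\bar\omega$ is a convex combination of points of $Q$ in which $\omega$ has weight at least $\theta:=1/(2m+2)$. The same holds for $\bar\omega'$ and $\omega'$.

Apply (5.5) to $q_p$. The terms of the first sum are nonnegative, the other two sums are bounded by flatness, and $p_i\ge1$. Therefore
$$\theta^2q_i(\omega-\omega')\le\Big(1+L\sum_jp_j\Big)\varepsilon^2,\qquad i=1,\dots,k.\qquad\square$$

**Lemma 4.** If $Q$ is $L$-flat, then
$$N(\Lambda(Q))\lesssim\varepsilon^{-k-n}\max_{p\in\Pi}\operatorname{vol}U_p(Q).$$

**Proof.** *Step 1. A polynomial model.* Let $E_0u\in\mathbb R^n$ be the first component of $Eu$, and let $E_1u,\dots,E_ku$ be the rows of the second. Set $E_p:=\sum_{i=1}^kp_iE_i$. By (5.6), $\|E\|\lesssim1$. By (5.5), $|q_i|\le L\varepsilon^2$ on $\operatorname{conv}Q-\operatorname{conv}Q$. Hence (5.6) and polarization give
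$$|\langle E_iu,E_0v\rangle+\langle E_iv,E_0u\rangle|\lesssim\varepsilon^2|u||v|,\qquad i=1,\dots,k.\tag{5.7}$$
Let $G(u)$ be the matrix component of $\omega_0+Eu$, and define
$$\Theta(p,u,v):=E_pv,\qquad\Phi(p,u,v):=\big(p,\ pG(u),\ E_0v,\ G(u)E_0v\big).$$
Write the two points which generate (5.2) as $\omega_0+Eu$ and $\omega_0+E(u+v)$, with $|u|\le1$ and $|v|\le2$. We see that $\Lambda(Q)\subseteq\Phi(Z)$, with $Z$ as in Lemma 2. Thus it is enough to fix $z=(p,u,v)\in Z$ and to bound $N(D)$, where
$$D:=\Phi'(z)[B\cap\ker\Theta'(z)].$$

*Step 2. Splitting of the derivative.* Set $G:=G(u)$, and let $H$ be the matrix with rows $E_1v,\dots,E_kv$. Both have norm $O(1)$. A vector $(\dot p,\dot u,\dot v)\in B$ belongs to $\ker\Theta'(z)$ iff
$$E_p\dot v+\dot pH=0.\tag{5.8}$$
By (5.7), its image under $\Phi'(z)$ is
$$\big(\dot p,\ \dot pG+E_p\dot u,\ E_0\dot v,\ GE_0\dot v-HE_0\dot u+O(\varepsilon^2)\big).$$
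Hence $N(D)\lesssim N(D_1)N(D_2)$, where
$$D_1:=\{(E_p\dot u,HE_0\dot u):\dot u\in B\},$$
$$D_2:=\{(\dot p,E_0\dot v):(\dot p,\dot v)\in B\text{ satisfies (5.8)}\}.$$
Let $D_3:=\{E_0\dot u:\dot u\in B,\ |E_p\dot u|\le\varepsilon\}$, and let $D_4\subset\mathbb R^k$ be the projection of $D_2$ on its first factor. In (5.8), $|\dot p|\le\varepsilon$ implies $|E_p\dot v|\lesssim\varepsilon$. So (5.4) gives
$$N(D_1)\lesssim N(E_pB)\,N(HD_3),\qquad N(D_2)\lesssim N(D_4)\,N(D_3).\tag{5.9}$$

*Step 3. The sets $D_4$ and $HD_3$ are almost orthogonal.* Let $(\dot p,\dot v)\in B$ satisfy (5.8), and let $\dot u\in B$ satisfy $|E_p\dot u|\le\varepsilon$. By (5.7),
$$\dot pHE_0\dot u=-\langle E_p\dot v,E_0\dot u\rangle=\langle E_p\dot u,E_0\dot v\rangle+O(\varepsilon^2)=O(\varepsilon).$$
Since $HD_3$ is bounded, the scalar products between its points and those of $D_4+\varepsilon B$ are also $O(\varepsilon)$.

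The John ellipsoid of the symmetric convex body $D_4+\varepsilon B$ has semiaxes $r_1,\dots,r_k$ with $\varepsilon\lesssim r_i\lesssim1$. In the frame of its axes, $HD_3$ lies in a box with sides $O(\varepsilon/r_i)$. Therefore
$$N(D_4)\,N(HD_3)\lesssim\prod_i\frac{r_i}{\varepsilon}\,\prod_i\frac1{r_i}=\varepsilon^{-k}.\tag{5.10}$$

*Step 4. The remaining two factors.* By (5.4),
$$N(E_pB)\,N(D_3)\lesssim N\big((E_p,E_0)(B)\big).$$
Set $M_p:=E_0+E_p=\pi_pE$. By (5.7), for $|\dot u|\le2$ we have
$$|E_0\dot u|^2+|E_p\dot u|^2\le|M_p\dot u|^2+O(\varepsilon^2).$$
Hence
$$N(E_pB)\,N(D_3)\lesssim N(M_pB)\asymp\varepsilon^{-n}\delta(p)^{1/2},\qquad\delta(p):=\det(M_pM_p^T+\varepsilon^2I).\tag{5.11}$$
The function $\delta$ is a positive polynomial in $p$ of degree at most $2n$. A polynomial of degree at most $2n$ which vanishes on $\Pi$ is zero. By equivalence of norms, $\delta(p)\lesssim\max_\Pi\delta$ for $|p|\le3$. Finally, $\delta(p')^{1/2}\asymp\operatorname{vol}U_{p'}(Q)$ for $p'\in\Pi$. The claim follows from (5.9)–(5.11). □

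## 6. A SARD-TYPE THEOREM FOR MONOTONE OPERATORS

If $\Lambda(\Gamma)$ were too large, Lemma 4 would force many shadows through one point, and Lemma 3 would produce larger flat sets. We repeat this step. Selecting a point of high multiplicity is the idea of the bush argument for Kakeya sets [3].

**Theorem 4.** For every $\eta>0$ there is a constant $c$, depending only on $k,n,R,\eta$, such that
$$N(\Lambda(\Gamma))\le c\,\varepsilon^{-k-n-\eta},\qquad0<\varepsilon\le1.$$

**Proof.** We may assume that $\Gamma\neq\emptyset$. Take a maximal $\varepsilon$-separated subset $\Lambda_0$ of $\Lambda(\Gamma)$, and write its cardinality as $\kappa\,\varepsilon^{-k-n}$. For each element of $\Lambda_0$ fix two points of $\Gamma$ which generate it. Call a nonempty subset of $\Lambda_0$ a *cluster*, and call the set of points attached to its elements its *support*.

We claim that, for each $j\ge0$, there are constants $c_j>0$ and $L_j\ge1$, depending only on $j,k,n,R$, and a family of disjoint clusters such that:

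(a) every support is $L_j$-flat;

(b) every cluster has at least $c_j\kappa^j$ elements;

(c) the clusters have altogether at least $c_j\kappa\,\varepsilon^{-k-n}$ elements.

For $j=0$ take the singletons, whose supports are 1-flat by (5.3).

Assume the claim for $j$. By Lemma 4, for each cluster $\mathcal C$ with support $Q$ there is $p\in\Pi$ such that
$$\#\mathcal C\lesssim\varepsilon^{-k-n}\operatorname{vol}U_p(Q).\tag{6.1}$$
Since $\Pi$ is finite, one and the same $p$ serves a subfamily having altogether $h\gtrsim\kappa\,\varepsilon^{-k-n}$ elements. Keep only this subfamily.

Suppose that the clusters not yet used contain at least $h/2$ elements. By (6.1), the sum of the volumes of their shadows is $\gtrsim\kappa$. The shadows lie in a fixed ball, so that some point belongs to $\gtrsim\kappa$ of them. Unite the corresponding clusters into a new cluster, and mark them as used. By (b), the new cluster has $\gtrsim\kappa^{j+1}$ elements. Any two of the united supports have intersecting shadows. Hence, by Lemma 3, the new support is $L_{j+1}$-flat, with $L_{j+1}$ independent of the number of clusters united.

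Repeat until fewer than $h/2$ elements remain unused. The new clusters are disjoint and contain more than $h/2$ elements. This proves the claim for $j+1$.

Since $\Lambda(\Gamma)$ is bounded in $\mathbb R^{2(k+n)}$, property (b) gives $c_j\kappa^j\le\#\Lambda_0\lesssim\varepsilon^{-2(k+n)}$. It remains to choose $j\ge2(k+n)/\eta$. □

**Definition 3.** A matrix $A\in\mathbb R^{k\times n}$ is called *critical* for $T$ iff there exist $x\ne x'$, $G\in T(x)$, $G'\in T(x')$ and $p\in\operatorname{int}\mathbb R^k_+$ such that
$$p(G+A)=p(G'+A)=0,\qquad(G+A)(x'-x)=0.\tag{6.2}$$

**Theorem 5.** For arbitrary monotone maps $T_1,\dots,T_k:\mathbb R^n\rightrightarrows\mathbb R^n$, the set of critical matrices has Hausdorff dimension at most $kn-1$.

**Proof.** Extending the $T_i$ can only enlarge the set of critical matrices, so we assume that they are maximal monotone. It is enough to treat, for each positive integer $R$, the set $\mathcal A_R$ of those $A$ with $|A|\le R$ for which (6.2) holds with $(x,G),(x',G')\in\Gamma$ and $|x'-x|\ge1/R$.

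Let $\omega,\omega'\in\Gamma$ generate a quadruple $(p,\xi,d,s)\in\Lambda(\Gamma)$. By (5.3), for every $\tilde\omega\in V$ the function $q_i(\,\cdot-\tilde\omega)$ is affine on $[\omega,\omega']$. Hence, along this segment, the pair $(x,G_i)$ stays monotonically related to the whole graph of $T_i$. By maximality, $[\omega,\omega']\subseteq\Gamma$. Scaling $p$ and moving $\omega'$ towards $\omega$, we obtain
$$(\alpha p,\alpha\xi,\beta d,\beta s)\in\Lambda(\Gamma),\qquad\forall\alpha,\beta\in\,]0,1].\tag{6.3}$$
Let $\Lambda^*$ be the part of $\Lambda(\Gamma)$ where $|p|=1$ and $|d|=1/R$. Formula (6.3) defines a bi-Lipschitz embedding of $\Lambda^*\times[\frac12,1]^2$ into $\Lambda(\Gamma)$. By Theorem 4, with constants now depending also on $\eta$,
$$N(\Lambda^*)\lesssim\varepsilon^{-(k+n-2)-\eta}.\tag{6.4}$$

By (6.2) and (6.3), to every $A\in\mathcal A_R$ there corresponds $(p,\xi,d,s)\in\Lambda^*$ with $pA=-\xi$ and $Ad=-s$. If the quadruples of $A$ and $\tilde A$ lie in the same $\varepsilon$-ball, then
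$$|p(A-\tilde A)|\lesssim\varepsilon,\qquad|(A-\tilde A)d|\lesssim\varepsilon .$$
In orthonormal bases starting with $p$ and $Rd$, the first row and the first column of $A-\tilde A$ are therefore $O(\varepsilon)$. The other $(k-1)(n-1)$ entries are bounded. Hence
$$N(\mathcal A_R)\lesssim\varepsilon^{-(k-1)(n-1)}N(\Lambda^*)\lesssim\varepsilon^{-(kn-1)-\eta}.$$
Since $\eta>0$ is arbitrary, the theorem follows. □

**Remark 2.** Let $k=1$, and let $T_1$ be the subdifferential of a convex function $f:\mathbb R^n\to\mathbb R$. The direction of every segment in the graph of $f$ occurs, for some $R$, as a pair $(d,s)$ in $\Lambda^*$. By (6.4), these directions form a set of dimension at most $n-1$. This is the dimension estimate contained in [5]. The finer assertion of [5], that the $(n-1)$-dimensional measure is $\sigma$-finite, is not obtained here.

**Proof of Theorem 1.** Let $\mathcal A$ be the set of those $A$ for which $F+A$ is not regular. Given $A\in\mathcal A$, there are $p\in\Delta$, with support $I$, and two distinct solutions $x,x'$ of the scalar inequality with operator $p(F+A)$, such that
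$$(F_i(x)+A_i)(x'-x)=0,\qquad i\in I.\tag{6.5}$$
Let $N_K$ be the normal cone map of $K$. For $i\in I$, the map $T_i:=F_i+N_K$, with empty values outside $K$, is monotone and does not depend on $A$. We have
$$\zeta:=-p(F(x)+A)\in N_K(x),\qquad\zeta':=-p(F(x')+A)\in N_K(x'),$$
and (6.5) gives $\langle\zeta,x'-x\rangle=0$.

For $i\in I$, set $G_i:=F_i(x)+\zeta$ and $G'_i:=F_i(x')+\zeta'$. Since $\sum_{i\in I}p_i=1$, the submatrix $A_I$ formed by the rows in $I$ satisfies (6.2). Thus $A_I$ is critical for $(T_i)_{i\in I}$.

By Theorem 5, for each of the finitely many sets $I$, the matrices $A$ with this property form a set of Hausdorff dimension at most
$$(|I|n-1)+(\ell-|I|)n=\ell n-1 .$$
Hence the same bound holds for $\mathcal A$. For $A\notin\mathcal A$, statements (i) and (ii) follow from Proposition 1 and Theorem 2. Statement (iii) follows from Theorem 3 with $X=K$ and $\varphi=0$. □
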